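# ROC BOUNDS ON TAIL PROBABILITIES VIA CONVEXITY AND THE PRODUCT RULE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the two main theorems of Clarkson, Denny and Shepp, which arose from bounding the area under the ROC curve. The first is a sharp one-sided tail bound for a unimodal variable with mode 0 and variance 1. The second is the sharp upper bound on $P(X\le Y+\mu)$, $\mu>0$, for independent variables with symmetric densities bounded by $b$. We obtain the second from one application of the product rule, and we show that for $b\mu<1$ only the uniform density attains it. Neither proof uses extreme points, compactness or rearrangement.

**1. Introduction.** Let $X$ and $Y$ be independent. This note concerns the bounds of Clarkson, Denny and Shepp [5] for

$$P(X\le Y+\mu).$$

Suppose that a test statistic is distributed as $X$ when a signal is absent and as $Y+\mu$ when it is present. If the distributions are continuous, this probability is the area under the Receiver Operating Characteristic (ROC) curve of the test (Bamber [1]). In medical imaging that area is a standard measure of how well a system detects a tumor.

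The paper [5] has two main theorems. Its Theorem 4 is a tail inequality for unimodal distributions, from which its lower bounds are deduced. The proof goes through Dubins's theorem on extreme points [6], a symmetrization and a cubic equation. Its Theorem 9 is the upper bound for symmetric bounded densities. That proof finds the extreme points of a compact class of distributions, shows that a bilinear functional is maximized at a pair of them, and then invokes the rearrangement theorem of F. Riesz [12].

We prove both theorems, with their extremal distributions, as Theorems 3 and 7 below. The main simplification is in the upper bound. Juškevičius and Lee [10] have a far more general inequality, for any number of variables in any dimension, but they also argue by extreme points and rearrangement. Here that whole argument is replaced by the single display (7), which we have not seen elsewhere. The tail inequality rests on classical ideas of Gauss [7] and of Johnson and Rogers [9]. There our contribution is an arrangement that needs no representation theorem, no symmetrization and no optimization. Earlier work is cited only for credit and comparison. The proofs use calculus and the inequalities of Jensen and Chebyshev.

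**2. Convexity—lower bounds for $P(X\le Y+\mu)$.** Call $X$ *unimodal at* 0 if its distribution function is convex on $(-\infty,0)$ and concave on $(0,\infty)$. An atom at 0 is allowed. Such a variable has a nonincreasing density $f$ on $(0,\infty)$, and its tail

$$S(x)=P(X>x)$$

is convex on $[0,\infty)$.

The first lemma is due to Gauss [7]; Pukelsheim [11] presents three proofs. Gauss draws a tangent line and then optimizes over its position, and Bedin [2] has recently used a similar argument in higher dimensions. Ion, Klaassen and van den Heuvel [8], who shortened the proof of the symmetric case in [5], write the distribution as a mixture of uniforms by Khintchine's theorem, apply Jensen's inequality to the mixing measure, and then optimize. We apply Jensen's inequality to $S$ itself, with a fixed weight. This is the tangent-line idea with nothing left to optimize.

LEMMA 1 (Gauss). *If $X$ is unimodal at 0 and $t>0$, then $S(t)\le 4E(X^2)/(9t^2)$.*

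PROOF. The measure $2x\,dx$ on $(0,3t/2)$ has mass $9t^2/4$ and barycenter $t$. By Jensen's inequality,

$$E(X^2)\ \ge\ \int_0^{3t/2}2x\,S(x)\,dx\ \ge\ \frac{9t^2}{4}\,S(t).\qquad\square$$

The second lemma is the bound of [9] on the distance from the mean to the mode. It is usually read off from Khintchine's theorem. We use the standard argument with one change of sign instead.

LEMMA 2 (Johnson and Rogers). *If $X$ is unimodal at 0 with mean $m$ and variance 1, then $m^2\le3$.*

PROOF. We may assume $m>0$, since $m=0$ is trivial and $X$ may be replaced by $-X$. Put

$$q(x)=(3x-2m)(x-2m)=\frac{d}{dx}\bigl[x(x-2m)^2\bigr].$$

Outside $(0,2m)$ we have $q\ge0$. Inside, $q$ changes from positive to negative at $2m/3$, so $q(x)f(x)\ge q(x)f(2m/3)$ there. Since $E(X^2)=1+m^2$,

$$3-m^2=E\,q(X)\ \ge\ \int_0^{2m}q(x)f(x)\,dx\ \ge\ f(2m/3)\int_0^{2m}q(x)\,dx=0.\qquad\square$$

THEOREM 3 ([5], Theorem 4). *Suppose that $X$ is unimodal at 0 with mean $m$ and variance 1. Then*

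$$P(X>t)\le\begin{cases}1-t/(2\sqrt3), & 0<t\le4/\sqrt3,\\[2pt] 4(1+m^2)/(9t^2), & t>4/\sqrt3.\end{cases}\tag{1}$$

*For every $t>0$ some such variable attains equality. If $t\le4/\sqrt3$, take the uniform distribution on $(0,2\sqrt3)$. If $t>4/\sqrt3$, choose $u>2$ with $t=u^2/\sqrt{u^2-1}$ and take*

$$\Bigl(1-\frac4{3u^2}\Bigr)\delta_0+\frac4{3u^2}\,\mathrm{Unif}(0,3t/2),\tag{2}$$

*whose mean is $m=1/\sqrt{u^2-1}$.*

REMARK 4. The distribution (2) is the one given in [5], where $t$ and $u$ are related by a cubic equation. With $s=u^2/\sqrt{u^2-1}$, that cubic is $t^3-\frac32st^2+\frac12s^3=(t-s)^2(t+s/2)$, and its only positive root is $t=s$. As in [5], equality is not asserted for every prescribed value of $m$.

PROOF OF THEOREM 3. The second line of (1) is Lemma 1. By Lemma 2, $E(X^2)\le4$, so Lemma 1 also gives $S(4/\sqrt3)\le1/3$. On $[0,4/\sqrt3]$ the convex function $S$ therefore lies on or below the segment from $(0,1)$ to $(4/\sqrt3,1/3)$. This is the first line of (1).

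The uniform distribution on $(0,2\sqrt3)$ has variance 1 and tail $1-t/(2\sqrt3)$. For $t>4/\sqrt3$ the required $u$ exists, because $u^2/\sqrt{u^2-1}$ equals $4/\sqrt3$ at $u=2$ and tends to infinity. The distribution (2) is unimodal at 0, and under it

$$E(X)=\frac t{u^2},\qquad E(X^2)=\frac{t^2}{u^2},\qquad P(X>t)=\frac4{9u^2}=\frac{4E(X^2)}{9t^2}.$$

Its variance is $t^2(u^2-1)/u^4=1$. $\square$

The following lower bound is deduced in [5] from Theorem 3, for unimodal $X$ and $Y$ of which one is strongly unimodal. In fact it needs neither that theorem nor unimodality.

PROPOSITION 5 ([5], Corollary 6). *Suppose that $X$ and $Y$ are independent with means 0 and variances 1. Then*

$$P(X\le Y+\mu)\ge\begin{cases}(\mu-\sqrt6)/(2\sqrt6), & \sqrt6<\mu\le\sqrt6+4\sqrt{2/3},\\[2pt] 1-32/\bigl(9(\mu-\sqrt6)^2\bigr), & \mu>\sqrt6+4\sqrt{2/3}.\end{cases}\tag{3}$$

REMARK 6. The proof shows that (3), unlike (1), is not sharp. It was already improved in [8]: under the hypotheses of [5], the value $1/2$ at $\mu=2\sqrt6$ can be raised to $113/117$.

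PROOF OF PROPOSITION 5. Chebyshev's inequality for $X-Y$ gives $P(X\le Y+\mu)\ge1-2/\mu^2$. For $\mu>\sqrt6$ this exceeds $2/3$, the largest value of the first line of (3). It also exceeds the second line, since $2<32/9$ and $0<\mu-\sqrt6<\mu$. $\square$

**3. The product rule—upper bounds for $P(X\le Y+\mu)$.** Fix $b>0$ and $\mu>0$. In this section $X$ and $Y$ are independent, with distribution functions $F,G$ and densities

$$f\le b,\qquad g\le b.$$

Equivalently, $F$ and $G$ are Lipschitz with constant $b$. Their supports may be unbounded. Let $U_0$ and $U_1$ be independent and uniform on $(-1/(2b),1/(2b))$.

THEOREM 7 ([5], Theorem 9). *Suppose in addition that $X$ and $Y$ are symmetric about 0. If $b\mu<1$, then*

$$P(X\le Y+\mu)\le P(U_0\le U_1+\mu)=b\mu+\tfrac12\bigl(1-(b\mu)^2\bigr),\tag{4}$$

*with equality if and only if $X$ and $Y$ both have the distribution of $U_0$. If $b\mu\ge1$, then $P(X\le Y+\mu)\le P(U_0\le U_1+\mu)=1$.*

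We bound the two tails of $X-Y$ together, and for this no symmetry is needed. The method is to discard the lowest mass $b\mu$ of each distribution. Cutting equal masses from the ends of two sets is a device from Riesz's own proof [12], used again by Burchard [3] and Christ [4]. The point here is that, after one such cut, the two tails add up to the integral of a derivative. Write $z_+=\max(z,0)$.

LEMMA 8. *If $c=b\mu<1$, then*

$$P(|X-Y|>\mu)\ge(1-c)^2.\tag{5}$$

PROOF. Put $A=(F-c)_+$ and $B=(G-c)_+$. An interval of length $\mu$ has mass at most $c$ under either distribution, so

$$F(x-\mu)\ge A(x),\qquad G(x-\mu)\ge B(x).\tag{6}$$

The functions $A$ and $B$ are Lipschitz, rise from $0$ at $-\infty$ to $1-c$ at $+\infty$, and satisfy $A'\le f$ and $B'\le g$ almost everywhere. Hence, integrating over the line,

$$\begin{aligned}P(|X-Y|>\mu)&=\int\bigl[F(x-\mu)g(x)+G(x-\mu)f(x)\bigr]\,dx\\&\ge\int(Ag+Bf)\,dx\ \ge\ \int(AB)'\,dx\ =\ (1-c)^2.\qquad\square\end{aligned}\tag{7}$$

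The next lemma is needed only for the case of equality, which is stated in [5] without a separate argument. For densities taking only the values $0$ and $b$, it is contained in Burchard's theorem [3] on equality in Riesz's inequality.

LEMMA 9. *If $c=b\mu<1$, equality holds in (5) if and only if $X$ and $Y$ are uniform on the same interval of length $1/b$.*

PROOF. For such variables $(X,Y)$ is uniform on a square. The event $|X-Y|>\mu$ consists of two corner triangles, each of probability $(1-c)^2/2$.

Conversely, suppose that equality holds. By (7), the inequalities in (6) are equalities almost everywhere with respect to $dG$ and $dF$, respectively. By continuity,

$$\begin{aligned}F(x-\mu)&=(F(x)-c)_+\quad\text{for }x\in\operatorname{supp}Y,\\ G(x-\mu)&=(G(x)-c)_+\quad\text{for }x\in\operatorname{supp}X,\end{aligned}\tag{8}$$

where supp denotes the closed support. As $x\to\infty$ the left sides tend to $1$ and the right sides to $1-c$, so both supports are bounded above. Let $r$ be the largest point of their union, say $r\in\operatorname{supp}Y$. Let $H$ be the uniform distribution function on $[r-1/b,r]$.

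We have $F(r)=G(r)=1$, and (8) gives $F(r-\mu)=1-c$. This forces $f=b$ almost everywhere on $[r-\mu,r]$. Thus $r\in\operatorname{supp}X$ as well, and the same reasoning applies to $G$. So $F=G=H$ on $[r-\mu,\infty)$.

Now suppose that $F=G=H$ on $[s,\infty)$, where $r-1/b<s\le r-\mu$. Then $[s,r]$ lies in both supports, and (8) gives

$$F(x-\mu)=G(x-\mu)=(H(x)-c)_+=H(x-\mu),\qquad s\le x\le r.$$

Hence $F=G=H$ on $[s-\mu,\infty)$. After finitely many such steps we reach a point where all three functions vanish. Therefore $F=G=H$ everywhere. $\square$

PROOF OF THEOREM 7. If $b\mu\ge1$, then $U_0-U_1\le1/b\le\mu$, and the assertion follows. Let $b\mu<1$. Since $X-Y$ is symmetric, Lemma 8 gives

$$P(X\le Y+\mu)=1-\tfrac12P(|X-Y|>\mu)\le1-\tfrac12(1-b\mu)^2=b\mu+\tfrac12\bigl(1-(b\mu)^2\bigr).$$

By Lemma 9, equality holds exactly when $X$ and $Y$ are uniform on a common interval of length $1/b$. By symmetry that interval is centered at 0. This proves (4) and the statement about equality. $\square$
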